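# Stale Samples Make Softmax Policy Gradient Near-Optimal for Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study softmax policy gradient when actions are drawn from a copy of the policy that is refreshed only every $S$ rounds. The learning rate and baseline are constant, and there are no importance weights and no regularisation. We prove that with $k$ actions and horizon $n$ this algorithm has regret $\tilde O(\sqrt{kn})$, which is minimax optimal up to logarithmic factors. When the best action leads by $\Delta$, a learning rate nearly linear in $\Delta$ gives regret $\tilde O(k/\Delta)$. The corresponding on-policy bound of Lattimore (2026b) is $\tilde O(k/\Delta^2)$. For autoregressive policies on strings of length $H$, initialised at any policy that gives probability $\rho$ to an optimal string, the regret is $\tilde O(\sqrt{H^3kn/\rho})$.

## 1 Introduction

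Consider a stochastic bandit with $k\ge2$ actions, played for $n\ge k$ rounds. Playing $A_t\in[k]=\{1,\dots,k\}$ yields a reward $Y_t\in[0,1]$ drawn from a fixed distribution with mean $\mu_{A_t}$. Label the actions so that $\mu^\star=\mu_1\ge\dots\ge\mu_k$, and let $\Delta_a=\mu^\star-\mu_a$. The regret is $\mathrm{Reg}_n=\sum_{t=1}^n(\mu^\star-\mu_{A_t})$. The softmax policy is $\pi(\theta)_a\propto\exp(\theta_a)$, and $e_1,\dots,e_k$ are the standard basis vectors.

```
args: learning rate η, reward scale β, phase length S
let θ_1 = 0
for t = 1 to n:
    if t − 1 is a multiple of S: let q = π(θ_t)
    sample A_t from q and observe Y_t
    update θ_{t+1} = θ_t + η (1 + β Y_t) (e_{A_t} − π(θ_t))
```
**Algorithm 1.** Policy gradient with stale samples.

With $S=1$ this is ordinary policy gradient with learning rate $\eta\beta$ and constant baseline $-1/\beta$. With $S>1$ the gradient estimate is biased, and nothing is done to correct it. The algorithm is not new. It is the off-policy form of REINFORCE studied by Arnal et al. (2025) and Wang et al. (2026), and it models fine-tuning on rollouts from a periodically updated checkpoint.

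Throughout we take
$$\Lambda=4+2\log k\qquad\text{and}\qquad\beta=\frac1{10\Lambda},$$
and $C_0$ is a sufficiently large universal constant.

**Theorem 1.** *Let $L=\log(nk)$. Suppose that $\eta S\ge C_0k\Lambda^2L$ and that either*
$$\text{(i)}\quad\eta\le\frac{\Delta_2}{C_0\Lambda^2L}\qquad\text{or}\qquad\text{(ii)}\quad\eta\lceil n/S\rceil\le\frac1{C_0\Lambda L}.$$
*Then Algorithm 1 satisfies $\mathbb E[\mathrm{Reg}_n]=O(\Lambda^2S)$.*

Take $S=\lceil2C_0\Lambda^{3/2}L\sqrt{kn}\rceil$ and $\eta=C_0k\Lambda^2L/S$. Then either (ii) holds or $S>n$, so on every instance
$$\mathbb E[\mathrm{Reg}_n]=O\big(\sqrt{kn}\,\log(n)\log(k)^{7/2}\big).$$
When $\Delta_2>0$, the largest $\eta$ allowed by (i) and the smallest permitted $S$ give
$$\mathbb E[\mathrm{Reg}_n]=O\left(\frac{k\log(n)^2\log(k)^6}{\Delta_2}\right).$$
Up to logarithmic factors, both bounds match the worst-case lower bounds that the construction of Auer et al. (2002) gives for arbitrary algorithms.

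For on-policy sampling, Lattimore (2026b) proves regret $\tilde O(k/\eta)$ when $\eta=\tilde O(\Delta_2^2/\Delta_k)$. In the diffusion model the quadratic dependence on the gap is necessary (Lattimore, 2026a). Theorem 1 shows that this obstacle disappears when the sampler lags behind the learner, even though the parameterisation and the form of the update are unchanged.

**Autoregressive policies.** Suppose now that the actions are strings in $[k]^H$ with arbitrary means, the largest being $\mu^\star$. A base policy gives token $a$ probability $\nu(a|s)\ge\nu_{\min}>0$ after prefix $s$. Each prefix has its own logits $\theta(s)\in\mathbb R^k$, initially zero, and $\pi(a|s)\propto\nu(a|s)\exp(\theta(s)_a)$.

In this setting Algorithm 1 samples a whole string from the stale policy and observes one reward $Y_t$. For each proper prefix $s$ of the string, with next token $a$, it adds $\eta(1+\beta Y_t)(e_a-\pi(\cdot|s))$ to $\theta(s)$.

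**Theorem 2.** *Let $L=\log(n/\nu_{\min})$ and suppose that $\nu$ gives probability at least $\rho$ to some optimal string. If*
$$\eta S\ge\frac{C_0Hk\Lambda^2L}{\rho}\qquad\text{and}\qquad\eta\lceil n/S\rceil\le\frac1{C_0H^2\Lambda L},$$
*then $\mathbb E[\mathrm{Reg}_n]=O(\Lambda S\log(e/\rho))$.*

With $S=\lceil2C_0\Lambda^{3/2}L\sqrt{H^3kn/\rho}\rceil$ and the smallest permitted $\eta$, the regret is $\tilde O(\sqrt{H^3kn/\rho})$. The dependence on $n$ and $\rho$ is optimal up to logarithmic factors, since a uniform base policy gives a bandit with $1/\rho$ actions.

**Additional notation.** The bandit is the case where $H=1$ and $\nu$ is uniform, and then the two definitions of $L$ agree. A *phase* is a block of $S$ rounds with the same sampling policy. There are $N=\lceil n/S\rceil$ phases, and we let the last one run to completion. The expected regret per round of the sampling policy in phase $j$ is $R_j$. For a probability vector $u$ let $F(u)=\operatorname{diag}(u)-uu^\top$. The letter $C$ denotes universal constants that may change between lines and do not depend on $C_0$.

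## 2 Proof of Theorem 1

During a phase the learner runs stochastic gradient descent towards a fixed reward-weighted target. Reaching every target exactly would amount to a multiplicative weights update. The learner misses for two reasons. First, actions of small probability move too slowly to reach their targets, and they hold back the others. We bound the total of this lag over all phases by a Lyapunov argument. Second, each phase ends with noise of order $\sqrt\eta$, which can far exceed the gaps. We show that this noise cancels across phases. The lemmas are stated so that they serve both theorems.

Both theorems are trivial if $n\le\Lambda S$, so assume that $n>\Lambda S$. The hypotheses then imply that
$$\eta\le\frac1{C_0H^2\Lambda^2L},\qquad n\ge S\ge C_0Hk,\qquad NS\le2n.\tag{1}$$

Relabel tokens so that the optimal string in question is $(1,\dots,1)$, and call its $H$ proper prefixes *nodes*. A bandit has a single node. Fix a node, and let $\vartheta_j$ and $q_j$ be its logits and next-token distribution at the start of phase $j$. Under the sampling policy of that phase, let $w_j$ be the probability of reaching the node, and let $Q_{j,a}$ be the mean reward given that token $a$ is chosen there. In a bandit, $w_j=1$ and $Q_{j,a}=\mu_a$. Define
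$$m_{j,a}=1+\beta Q_{j,a},\qquad\bar m_j=\langle q_j,m_j\rangle,\qquad m^\star=1+\beta\mu^\star,\qquad p_{j,a}=\frac{q_{j,a}m_{j,a}}{\bar m_j},$$
$$\gamma_{j,a}=\log\frac{m^\star}{m_{j,a}},\qquad r_j=\log\frac{m^\star}{\bar m_j},\qquad h_j=\eta w_j\bar m_j,\qquad K_j=Sh_j.$$
Then $\gamma_{j,a},r_j\in[0,\beta]$ and $\log(p_{j,a}/q_{j,a})=r_j-\gamma_{j,a}$. We omit $j$ when discussing a single phase.

Let $\sigma(y)$ be the distribution with $\sigma(y)_a\propto p_a\exp(y_a)$. When the logits at the node are $\vartheta+y-\gamma$, the learner's policy there is $\sigma(y)$ and the expected update is $h(p-\sigma(y))$. The noiseless version of the phase is therefore
$$y_0=\gamma,\qquad y_{t+1}=y_t+h(p-\sigma(y_t)).\tag{2}$$
Let $\bar q_j=\sigma(y_S)$ and $G_j=y_{S,1}$. The noise $\varepsilon_j\in\mathbb R^k$ of the phase is defined by
$$\vartheta_{j+1}=\vartheta_j+y_S-\gamma_j+\varepsilon_j,\qquad\text{so that}\qquad q_{j+1,a}\propto\bar q_{j,a}\exp(\varepsilon_{j,a}).\tag{3}$$
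Lastly, let
$$B_j=\sum_a\gamma_{j,a}\min(1,K_jp_{j,a}),\qquad\chi_j=\min(1,K_j(1-p_{j,1})),\qquad M_j=|\{a:p_{j,a}\ge n^{-3}\}|.$$
Apart from $\varepsilon_j$, everything indexed by $j$ is determined at the start of phase $j$.

Our first lemma bounds the lag by $B$, and shows that a large $B$ forces a large gain $G$ in the first logit. The lemmas are proved in Sections 4 to 7.

**Lemma 3.** *In every phase $y_t\in[0,\beta]^k$ for all $t$. Moreover:*

*(i) If $Kp_a\ge2\Lambda$, then $|\log(\bar q_a/p_a)|\le C\Lambda B\|p\|_\infty/(Kp_a)$.*

*(ii) If $Kp_1\ge2\Lambda$, then $B\le CMG$ and $\chi\min_{a\ne1}\gamma_a\le8G$.*

The second lemma controls the accumulated noise.

**Lemma 4.** *Let $\kappa=C_1H\Lambda L\eta$ for a suitable universal constant $C_1$, independent of $C_0$. Suppose that $z_j\in\mathbb R^k$ is determined at the start of phase $j$ and that $\|z_j\|_1\le2$. With probability at least $1-n^{-4}$, we have $\|\varepsilon_j\|_\infty^2\le\kappa$ for all $j\le N$, and for all $1\le I\le J\le N$,*
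$$\Big|\sum_{j=I}^J\langle z_j,\varepsilon_j\rangle\Big|\le\frac1{20H}+\kappa\sum_{j=I}^J\chi_j\|z_j\|_1.$$

We call Theorem 1(i) the *gap case*. Theorem 1(ii) and Theorem 2 form the *horizon case*. For large enough $C_0$,
$$\kappa\le\frac{\beta\Delta_2}{100}\quad\text{in the gap case},\qquad\kappa N\le\frac1{100H}\quad\text{in the horizon case}.\tag{4}$$

**Definition 5.** $\mathcal E$ is the event that the conclusion of Lemma 4 holds at every node for each constant sequence $z_j=e_a$ with $a\in[k]$, and for $z_j=e_1-\bar q_j$.

By (1), $\mathbb P(\mathcal E^c)\le H(k+1)n^{-4}\le1/n$. Hence
$$\mathbb E[\mathrm{Reg}_n]\le2+S\,\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{j=1}^NR_j\Big].\tag{5}$$
On $\mathcal E$, use (3), $\log x\le x-1$, and $e^x\le1+x+x^2$ for $|x|\le1$ to obtain
$$\log\frac{q_{j+1,1}}{\bar q_{j,1}}=-\log\sum_a\bar q_{j,a}e^{\varepsilon_{j,a}-\varepsilon_{j,1}}\ge\langle e_1-\bar q_j,\varepsilon_j\rangle-4\kappa(1-\bar q_{j,1}).$$
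Here $\|e_1-\bar q_j\|_1=2(1-\bar q_{j,1})$, and $1-\bar q_{j,1}\le e^\beta(1-p_{j,1})$ by Lemma 3. So on $\mathcal E$, for all $J\le N$,
$$\log\frac{q_{J+1,1}}{q_{1,1}}\ge\sum_{j=1}^J\left[r_j-\gamma_{j,1}+\log\frac{\bar q_{j,1}}{p_{j,1}}-7\kappa(1-p_{j,1})\right]-\frac1{20H}.\tag{6}$$

The third lemma bounds the total lag, with only logarithmic dependence on the horizon.

**Lemma 6.** *Suppose that $\mathcal E$ holds and $J\le N$. If at a given node $K_jp_{j,1}\ge2\Lambda$ for all $j\le J$ and $\sum_{j<J}\gamma_{j,1}\le2L$, then $\sum_{j\le J}B_j\le Ck\Lambda L$.*

*Proof of Theorem 1.* Assume that $\mathcal E$ holds. In a bandit, $\gamma_j=\gamma$ does not depend on $j$, and
$$\gamma_1=0,\qquad\gamma_a\ge\beta\Delta_a/2,\qquad r_j\ge\beta R_j/2,\qquad K_j\ge\eta S.$$

We first prove by induction that $\vartheta_{j,a}\le\vartheta_{j,1}+1$ for all $a$ and $j\le N+1$. This is true for $j=1$. Suppose that it holds for all $j\le J$, where $J\le N$. For these phases $p_{j,1}\ge\|p_j\|_\infty/e\ge1/(ek)$, so Lemma 6 applies. By Lemma 3(i), every action with $p_{j,a}\ge\|p_j\|_\infty/3$ satisfies
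$$\left|\log\frac{\bar q_{j,a}}{p_{j,a}}\right|\le\ell_j:=\frac{C\Lambda B_j}{\eta S},\qquad\text{where}\qquad\sum_{j\le J}\ell_j\le\frac{Ck\Lambda^2L}{\eta S}\le\frac1{20}.\tag{7}$$

Fix $a\ne1$ and let $Z_j=\vartheta_{j,a}-\vartheta_{j,1}=\log(q_{j,a}/q_{j,1})$. Let $I\le J$ be the last index with $Z_I\le0$. By (3), $Z_{I+1}\le\beta+2\sqrt\kappa\le1/4$. For $I<j\le J$ we have $p_{j,a}\ge e^{-\beta}p_{j,1}\ge\|p_j\|_\infty/3$, so (7) applies to both $a$ and $1$. Therefore
$$\begin{aligned}Z_{J+1}&\overset{(a)}=Z_{I+1}+\sum_{j=I+1}^J\left[-\gamma_a+\log\frac{\bar q_{j,a}}{p_{j,a}}-\log\frac{\bar q_{j,1}}{p_{j,1}}+\varepsilon_{j,a}-\varepsilon_{j,1}\right]\\&\overset{(b)}\le\frac14+\frac1{10}+\frac1{10}+(2\kappa-\gamma_a)(J-I)\overset{(c)}\le1,\end{aligned}$$
where (a) follows from (3) and (b) from (7) and the definition of $\mathcal E$. Step (c) uses (4): in the gap case $2\kappa\le\gamma_a$, and in the horizon case $2\kappa N\le1/50$. This completes the induction, so (7) holds with $J=N$.

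Since $q_{1,1}=1/k$, (6) and (7) now give
$$\log k\ge\sum_{j=1}^N\left[\frac{\beta R_j}2-7\kappa(1-p_{j,1})\right]-\frac1{10}.$$
In the gap case $1-p_{j,1}\le1-q_{j,1}\le R_j/\Delta_2$, and hence $7\kappa(1-p_{j,1})\le\beta R_j/4$. In the horizon case $7\kappa N\le1/10$. Either way $\sum_jR_j\le4(1+\log k)/\beta=O(\Lambda^2)$, and (5) finishes the proof. ∎

## 3 Proof of Theorem 2

Assume that $\mathcal E$ holds. A superscript $i\in[H]$ refers to the node of length $i-1$. Choosing token $1$ at node $i$ leads to node $i+1$, or to the optimal string if $i=H$. Hence $\gamma^i_{j,1}=r^{i+1}_j$, with the convention $r_j^{H+1}=0$.

Let $u_j=\prod_{i=1}^Hq^i_{j,1}$ be the probability of the optimal string in phase $j$. We prove by induction on $J\le N+1$ that
$$u_j\ge\rho/e\quad\text{for all }j\le J,\qquad\text{and}\qquad\sum_{j<J}r^i_j\le\log(e/\rho)\quad\text{for all }i.\tag{8}$$
This is true for $J=1$. Suppose that it holds for some $J\le N$. At every node and for all $j\le J$,
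$$K_jp_{j,1}=\eta Sw_jq_{j,1}m_{j,1}\ge\eta Su_j\ge\eta S\rho/e\ge2\Lambda.$$
Also $\log(e/\rho)\le2L$, because $1/\rho\le S\le n$. Lemmas 3(i) and 6 therefore apply at every node, and give
$$\sum_{j\le J}\left|\log\frac{\bar q_{j,1}}{p_{j,1}}\right|\le\frac{Ck\Lambda^2L}{\eta S\rho}\le\frac1{2H}.$$

Sum (6) over the nodes $l=i,\dots,H$ and use (4). The terms $r^l_j-\gamma^l_{j,1}=r^l_j-r^{l+1}_j$ telescope, leaving
$$\sum_{l=i}^H\log\frac{q^l_{J+1,1}}{q^l_{1,1}}\ge\sum_{j\le J}r^i_j-1.$$
The left-hand side is at most $\log(1/\rho)$, which proves the second part of (8) for $J+1$. When $i=1$ it equals $\log(u_{J+1}/u_1)$, which proves the first part because $r_j^1\ge0$.

Finally $r^1_j\ge\beta R_j/2$, so (8) with $J=N+1$ gives $\sum_jR_j\le2\log(e/\rho)/\beta$. The theorem follows from (5). ∎

## 4 Proof of Lemma 3

Let $F=F(p)$ and $P=I-hF$, and note that $h\le2\eta\le1/2$. The matrix $P$ is symmetric and stochastic, with $0\preceq P\preceq I$. Thus $\phi_t=P^tp$ is a probability vector and $g_t=\langle p,P^tp\rangle\in[0,1]$ is non-increasing. From the definition of $P$, and by iterating $Pe_a=(1-hp_a)e_a+hp_ap$,
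$$\phi_{t+1,a}=\phi_{t,a}+hp_a(g_t-\phi_{t,a}),\tag{9}$$
$$P^te_a=(1-hp_a)^te_a+\sum_{s=0}^{t-1}hp_a(1-hp_a)^s\phi_{t-1-s}.\tag{10}$$

Call a symmetric matrix $D$ *admissible* if its rows sum to zero and $e^{-2\beta}p_ap_b\le-D_{ab}\le e^{2\beta}p_ap_b$ for all $a\ne b$. For such a matrix $I-hD$ is doubly stochastic. Averages of admissible matrices are admissible. The Jacobian of $\sigma$ at $y$ is $F(\sigma(y))$, which is admissible when $y\in[0,\beta]^k$.

The following estimate is what keeps the dependence on $k$ nearly optimal. It is proved in Section 7.

**Lemma 7.** *If $c_{t+1}=(I-hD_t)c_t$ with each $D_t$ admissible, then*
$$\sum_{t=0}^{S-1}h\|Fc_t\|_1\le2\Lambda\sum_a|c_{0,a}|\min(1,Kp_a).$$
*Moreover, $\|(D-F)c\|_1\le\|Fc\|_1/(2\Lambda)$ for every admissible $D$ and $c\in\mathbb R^k$.*

**The range of $y_t$.** We have $y_0\in[0,\beta]^k$. Suppose that $y_t\in[0,\beta]^k$. Since $\sigma(0)=p$,
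$$\sigma(y_t)-p=D_ty_t,\qquad\text{where }D_t=\int_0^1F(\sigma(sy_t))\,ds\text{ is admissible.}$$
Hence $y_{t+1}=(I-hD_t)y_t\in[0,\beta]^k$.

**Part (i).** Let $v_t=p-\sigma(y_t)=-D_ty_t$. By Lemma 7, $\|v_t\|_1\le2\|Fy_t\|_1$ and $\sum_{t<S}h\|v_t\|_1\le4\Lambda B$. Moreover, writing $\sigma^s=\sigma(y_t+shv_t)$,
$$v_{t+1}=\Big(I-h\int_0^1F(\sigma^s)\,ds\Big)v_t.\tag{11}$$
The integral is admissible, so $\|v_t\|_1$ is non-increasing. It follows that $\|v_t\|_1\le V:=8\Lambda B/K$ for all $t\ge\lfloor S/2\rfloor$.

Coordinate $a$ of (11) reads
$$v_{t+1,a}=\int_0^1\big[(1-h\sigma^s_a)v_{t,a}+h\sigma^s_a\langle\sigma^s,v_t\rangle\big]ds.$$
For $t\ge\lfloor S/2\rfloor$ we have $|\langle\sigma^s,v_t\rangle|\le2\|p\|_\infty V$ and $\sigma^s_a\ge p_a/2$. So the positive part of $|v_{t,a}|-2\|p\|_\infty V$ is multiplied by at most $1-hp_a/2$ at each such step. Therefore
$$|v_{S,a}|\le2\|p\|_\infty V+e^{-Kp_a/4}V\le3\|p\|_\infty V,$$
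where the last inequality holds because $e^{-Kp_a/4}\le1/k\le\|p\|_\infty$. Since $\bar q_a\ge p_a/2$, we have $|\log(\bar q_a/p_a)|\le2|v_{S,a}|/p_a$, which proves (i).

**Part (ii).** Let $x_{t,a}=\exp(-y_{t,a})$. We claim that $x_{t+1}\le Px_t$ coordinatewise. Put $\lambda_a=\sigma(y_t)_a/p_a$. Then $\lambda_a\propto1/x_{t,a}$ and $\langle p,\lambda\rangle=1$, so
$$\frac{\langle p,x_t\rangle}{x_{t,a}}=\lambda_a\sum_b\frac{p_b}{\lambda_b}=\lambda_a\Big(1+\sum_b\frac{p_b(\lambda_b-1)^2}{\lambda_b}\Big)\ge\lambda_a+p_a(\lambda_a-1)^2.$$
Consequently
$$\frac{x_{t+1,a}}{x_{t,a}}=e^{hp_a(\lambda_a-1)}\overset{(a)}\le1+hp_a\big[\lambda_a-1+p_a(\lambda_a-1)^2\big]\overset{(b)}\le\frac{(Px_t)_a}{x_{t,a}},$$
where (a) uses $e^x\le1+x+x^2$ and $h\le1$, and (b) uses the previous display. This proves the claim. Since $P$ is stochastic, $x_S\le P^Sx_0$ and
$$G\ge1-x_{S,1}\ge\sum_a(P^S)_{1a}(1-e^{-\gamma_a})\ge\frac12\sum_a(P^S)_{1a}\gamma_a.\tag{12}$$

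It remains to bound the entries of $P^S$ from below. Let $f$ be the indicator vector of $\{a:p_a\ge n^{-3}\}$. By (9), $\phi_{S,a}\le(1+K)p_a$, and so (1) gives $\langle f,P^Sp\rangle\ge1-(1+K)kn^{-3}\ge3/4$. The Cauchy–Schwarz inequality for the positive semidefinite matrix $P^S$ yields
$$9/16\le\langle f,P^Sf\rangle\langle p,P^Sp\rangle\le Mg_S.$$
Since $g_t$ is non-increasing, (9) also shows that $\phi_{t,a}\ge g_S(1-e^{-thp_a})$ for $t\le S$. Apply (10) to $e_1$ and keep only the terms with $s<\lfloor S/2\rfloor$. Because $Kp_1\ge2\Lambda$,
$$(P^S)_{1a}\ge(1-e^{-Kp_1/3})\,g_S\,(1-e^{-Kp_a/2})\ge\frac{\min(1,Kp_a)}{CM}.$$
Together with (12) this proves that $B\le CMG$.

For the last claim let $b_t=(P^t)_{11}$. Since $(P^t)_{a1}\le1-b_t$ for $a\ne1$,
$$b_{t+1}=b_t-hp_1\sum_{a\ne1}p_a\big(b_t-(P^t)_{a1}\big)\le b_t-hp_1(1-p_1)(2b_t-1).$$
Hence $2b_S-1\le\exp(-2Kp_1(1-p_1))\le e^{-\chi}$, where we used $2p_1(1-p_1)\ge\min(p_1,1-p_1)$ and $Kp_1\ge1$. So $\sum_{a\ne1}(P^S)_{1a}=1-b_S\ge\chi/4$, and (12) gives $8G\ge\chi\min_{a\ne1}\gamma_a$. ∎

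## 5 Proof of Lemma 4

Fix a phase and condition on the history before it. Write the logits at the node after $t$ rounds of the phase as $\vartheta+y_t+d_t-\gamma$, so that $d_0=0$ and $d_S=\varepsilon$. Let $\xi_t$ be the next update minus its conditional mean $h(p-\sigma(y_t+d_t))$. Then $\|\xi_t\|_\infty\le4\eta$. With $F_t=F(\sigma(y_t))$,
$$d_{t+1}=(I-hF_t)d_t+\xi_t-hf_t,\qquad\text{where }f_t=\sigma(y_t+d_t)-\sigma(y_t)-F_td_t.$$

The second derivative of $\sigma_a$ in direction $d$ is $\sigma_a[(d_a-\langle\sigma,d\rangle)^2-d^\top F(\sigma)d]$. So when $\|d_t\|_\infty\le1$, Taylor's theorem gives $|f_{t,a}|\le Cp_a\|d_t\|_\infty^2$. The coordinates of $f_t$ sum to zero and $(Fc)_a=p_a(c_a-\langle p,c\rangle)$. Hence, when $\|d_t\|_\infty\le1$, for every $c\in\mathbb R^k$,
$$|\langle c,f_t\rangle|\le C\|d_t\|_\infty^2\|Fc\|_1.\tag{13}$$
Under the same condition, since $1+\beta Y\le2$, the conditional variance of $\langle c,\xi_t\rangle$ is at most
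$$2\eta h\sum_ap_a\big(c_a-\langle\sigma(y_t+d_t),c\rangle\big)^2\le2\eta h\sum_{a,b}p_a\,\sigma(y_t+d_t)_b\,(c_a-c_b)^2\le C\eta h\,c^\top F_tc.\tag{14}$$

**The linear part.** Define $\zeta_0=0$ and $\zeta_{t+1}=(I-hF_t)\zeta_t+\xi_t\mathbf 1_{\|d_t\|_\infty\le1}$. Given $T\le S$ and $z\in\mathbb R^k$, let $c_T=z$ and $c_t=(I-hF_t)c_{t+1}$. These vectors are deterministic under our conditioning, and $\|c_t\|_1\le\|z\|_1$. We claim that
$$\sum_{t<T}h\|Fc_{t+1}\|_1\le2\Lambda\chi\|z\|_1\qquad\text{and}\qquad\sum_{t<T}h\,c_{t+1}^\top F_tc_{t+1}\le2\chi\|z\|_1^2.\tag{15}$$

Suppose first that $\chi=1$. The first bound is Lemma 7 applied in reversed time. The second follows by summing $h\,c_{t+1}^\top F_tc_{t+1}\le\|c_{t+1}\|_2^2-\|c_t\|_2^2$, which holds because $0\preceq hF_t\preceq I$.

Suppose instead that $\chi=K(1-p_1)$. Since $\sum_{a\ne b}p_ap_b\le2(1-p_1)$, every $c$ satisfies $\|Fc\|_1\le2(1-p_1)\|c\|_1$ and $c^\top F_tc\le2(1-p_1)\|c\|_1^2$. Summing these gives (15).

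Now $\langle z,\zeta_T\rangle=\sum_{t<T}\langle c_{t+1},\xi_t\rangle\mathbf 1_{\|d_t\|_\infty\le1}$ is a sum of martingale differences bounded by $4\eta\|z\|_1$. By (14), (15) and $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb E\exp\langle z,\zeta_T\rangle\le\exp(C\eta\chi\|z\|_1^2)\qquad\text{whenever }\|z\|_1\le1/(4\eta).\tag{16}$$
Take $z=\pm\sqrt{L/\eta}\,e_a$. Markov's inequality shows that for some $u=C\sqrt{\eta L}$ we have $\mathbb P(|\zeta_{T,a}|>u)\le2n^{-10}$. By a union bound, with probability at least $1-4n^{-8}$, we have $\|\zeta_T\|_\infty\le u$ for all $T\le S$ in all phases.

**The remainder.** On this event we prove by induction that $\|d_T\|_\infty\le2u$. Note that $2u\le1$ by (1). If the bound holds for all $t<T$, then taking $z=e_a$,
$$|d_{T,a}-\zeta_{T,a}|=\Big|\sum_{t<T}h\langle c_{t+1},f_t\rangle\Big|\overset{(a)}\le C\Lambda\chi u^2\overset{(b)}\le u,$$
where (a) follows from (13) and (15), and (b) holds because $\Lambda u\le C/\sqrt{C_0}$ by (1). This closes the induction. Writing $\zeta^{(j)}$ for $\zeta_S$ in phase $j$, we have shown that
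$$\|\varepsilon_j\|_\infty^2\le C\eta L\qquad\text{and}\qquad\|\varepsilon_j-\zeta^{(j)}\|_\infty\le C\Lambda\eta L\chi_j.\tag{17}$$

**Summing over phases.** Let $\lambda=200HL$, so that $\lambda\|z_j\|_1\le1/(4\eta)$ by (1). For each $I$ and each choice of sign, (16) shows that
$$\exp\Big(\pm\lambda\sum_{j=I}^J\langle z_j,\zeta^{(j)}\rangle-C\lambda^2\eta\sum_{j=I}^J\chi_j\|z_j\|_1^2\Big)$$
is a non-negative supermartingale in $J$ started at $1$. By the maximal inequality and a union bound, with probability at least $1-2n^{-9}$ none of these processes exceeds $e^{10L}$. In that case, for all $I\le J$,
$$\Big|\sum_{j=I}^J\langle z_j,\zeta^{(j)}\rangle\Big|\le\frac1{20H}+CHL\eta\sum_{j=I}^J\chi_j\|z_j\|_1.$$
Combining this with (17) proves the lemma. ∎

## 6 Proof of Lemma 6

We adapt the counting argument and the logarithmic potential of Lattimore (2026a,b).

Every update sums to zero, so the logits $\theta$ at the node always sum to zero. One of them is therefore non-negative, and the learner's policy satisfies $\pi_a\le e^{\theta_a}/\nu_{\min}$. In one round $\theta_a$ decreases by at most $2\eta\pi_a$. So $e^{-\theta_a}$ increases by at most $4\eta\pi_ae^{-\theta_a}\le4\eta/\nu_{\min}$. Over at most $2n$ rounds this gives $e^{-\theta_a}\le1+8\eta n/\nu_{\min}\le e^L$. Hence $\vartheta_{j,a}\ge-L$ for all $j$ and $a$.

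If $p_{j,a}\ge n^{-3}$, then $q_{j,a}/q_{j,1}\ge n^{-4}$, which implies that $\vartheta_{j,a}\ge\vartheta_{j,1}-4L$. Summing the logits gives $0\ge M_j(\vartheta_{j,1}-4L)-kL$, and so
$$M_j\vartheta_{j,1}\le5kL.\tag{18}$$

Let $T_j=\sum_{i<j}G_i$. For $j\le J$,
$$\vartheta_{j,1}\overset{(a)}=T_j-\sum_{i<j}\gamma_{i,1}+\sum_{i<j}\varepsilon_{i,1}\overset{(b)}\ge T_j-2L-\frac1{20}-\kappa\sum_{i<j}\chi_i\overset{(c)}\ge\frac{T_j}2-3L.$$
Here (a) follows from (3), and (b) from the hypothesis and the definition of $\mathcal E$. In the horizon case (c) is immediate from (4). In the gap case it holds because (4), $\min_{a\neq1}\gamma_a\ge\beta\Delta_2/2$ and Lemma 3(ii) give $\kappa\chi_i\le G_i/2$.

Substituting into (18) and using $1\le M_j\le k$ shows that $M_j(T_j+L)\le17kL$ for all $j\le J$. In particular, $T_{J+1}+L\le18kL$. By Lemma 3(ii), and since $x\le2\log(1+x)$ on $[0,1]$,
$$\sum_{j\le J}B_j\le CkL\sum_{j\le J}\frac{G_j}{T_j+L}\le CkL\sum_{j\le J}\log\frac{T_{j+1}+L}{T_j+L}\le CkL\log(18k)\le Ck\Lambda L.\qquad∎$$

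## 7 Proof of Lemma 7

We first bound the length of the path $(\phi_t)$. Let $u_{t,a}=g_t-\phi_{t,a}$. By (9),
$$u_{t+1,a}=(1-hp_a)u_{t,a}-(g_t-g_{t+1}).$$
Since $g_t$ is non-increasing, the times at which $u_{t,a}>0$ form an initial segment, possibly empty or infinite. These are exactly the times at which $\phi_{t,a}$ increases.

Suppose that $p_b\ge p_a$. Then $u_{t,b}\le u_{t,a}$ throughout the segment of $a$. Indeed, this holds at $t=0$, and if $u_{t,b}\le u_{t,a}$ and $u_{t,a}>0$, then $(1-hp_b)u_{t,b}\le(1-hp_a)u_{t,a}$.

Let $p_a$ be the $i$th largest entry of $p$. On the segment of $a$, at least $i$ coordinates of $\phi_t$ are at least $\phi_{t,a}$, so $\phi_{t,a}\le1/i$. This coordinate starts at $p_a$ and gains at most $p_a$ in one step, so its increases total at most $1/i$. Every $\phi_t$ has total mass one, and therefore
$$\sum_{t\ge0}h\|F\phi_t\|_1=\sum_{t\ge0}\|\phi_{t+1}-\phi_t\|_1\le2\sum_{i=1}^k\frac1i\le\Lambda-2.$$
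Combine this with (10), $\|Fe_a\|_1\le2p_a$ and $\sum_{s<S}hp_a(1-hp_a)^s\le\min(1,Kp_a)$ to obtain
$$\sum_{t<S}h\|FP^te_a\|_1\le\Lambda\min(1,Kp_a).\tag{19}$$

Next, for admissible $D$,
$$\|(D-F)c\|_1\le(e^{2\beta}-1)\sum_{a,b}p_ap_b|c_a-c_b|\le2(e^{2\beta}-1)\|Fc\|_1\le\frac{\|Fc\|_1}{2\Lambda},$$
where the last step uses $\beta=1/(10\Lambda)$. This is the second claim. For the first, write
$$c_t=P^tc_0+\sum_{s<t}P^{t-1-s}\,h(F-D_s)c_s$$
and let $U=\sum_{t<S}h\|Fc_t\|_1$. Applying (19) to each term gives
$$U\le\Lambda\sum_a|c_{0,a}|\min(1,Kp_a)+\Lambda\sum_{s<S}h\|(F-D_s)c_s\|_1\le\Lambda\sum_a|c_{0,a}|\min(1,Kp_a)+\frac U2.$$
Rearranging completes the proof. ∎

## 8 Related work and discussion

On-policy softmax policy gradient converges with exact gradients (Mei et al., 2020) and with stochastic gradients (Mei et al., 2023, 2024). Baudry et al. (2025) showed that its regret changes from logarithmic to polynomial as the learning rate grows. Lattimore (2026a,b) proved the bounds recalled in the introduction. Jia and Ouyang (2026) obtain logarithmic regret with a learning rate of order $\Delta_2/k$, although their bound for the diffusion has an additive term that is exponential in $k$. Huang et al. (2026) show that exact on-policy gradients can make a well-covered optimal response exponentially unlikely, and they study reference resets. We know of no published $\tilde O(\sqrt{kn})$ regret bound for unregularised softmax REINFORCE with a constant learning rate.

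The target $p_a\propto q_am_a$ comes from reward-weighted regression (Dayan and Hinton, 1997; Peters and Schaal, 2007). Arnal et al. (2025) analyse the expected off-policy update with each phase run to convergence, and explain why the baseline should lie below the mean reward. Cao et al. (2026) study that estimator under coverage conditions on the behaviour policy.

The closest work is by Wang et al. (2026), and the observation that staleness can speed up softmax policy gradient is theirs. With exact gradients and a fixed bandit, they show that if the optimal action starts with probability $x\to0$, then on-policy learning needs $\Omega(x^{-(k-1)})$ steps, while a suitable $S$ needs $O(x^{-1}\log(1/x))$. Their constants depend on $k$ and the means, and their proof makes the fitting error of every phase smaller than the gain of that phase. At the minimax scale the error of a single phase is much larger than the gain, which is why we need Lemmas 4 and 6.

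**Why staleness helps.** Informally, the on-policy drift of $\theta_a$ is proportional to $\pi_a$. While bad actions are being eliminated, the more probable of two nearly tied good actions gains faster, so early noise is amplified. A phase with a frozen sampler instead multiplies the probability of each leading action by roughly $m_a/\bar m$, whatever its current size. The amplification survives only through the lag, and (7) shows that the total lag is small once $\eta S$ exceeds $k$ by logarithmic factors.

**The last policy.** Under Theorem 1(ii) we also have $R_N=O(\Lambda^2S/n)$ with probability at least $1-2/n$. With the minimax tuning, the last sampling policy is therefore $\tilde O(\sqrt{k/n})$-optimal.

To prove this, assume that some gap is positive. The recursion (2) is gradient descent with step $h\le1$ on the $1$-smooth function $\mathrm{KL}(p\|\sigma(y))$, and $\sigma(y_0)=q$. By Jensen's inequality,
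$$\log\frac{\langle\bar q,m\rangle}{\bar m}\ge\sum_ap_a\log\frac{\bar q_a}{q_a}=\mathrm{KL}(p\|q)-\mathrm{KL}(p\|\bar q)\ge0,$$
so $\langle\bar q_j,\Delta\rangle\le R_j$. Let $\hat q_j$ be the distribution with $\hat q_{j,a}\propto\bar q_{j,a}\Delta_a$. By (3), on $\mathcal E$,
$$\log(R_{j+1}/R_j)\le\langle\hat q_j-\bar q_j,\varepsilon_j\rangle+\kappa.$$
Lemma 4 with $z_j=\hat q_j-\bar q_j$, together with (4), gives $R_N\le eR_j$ for all $j\le N$. Averaging over $j$ and using $\sum_jR_j=O(\Lambda^2)$ proves the claim.

**Limitations.** The two bounds derived from Theorem 1 use different tunings. The gap-dependent one needs a unique optimal action and a lower bound on its gap. The baseline of order $-\log k$ is used for the perturbation step in Lemma 7, and we do not know whether a baseline independent of $k$ suffices. We have not proved a new lower bound for $S=1$, so the evidence that on-policy sampling is worse rests on the diffusion and exact-gradient results cited above. Theorem 2 uses separate logits for every prefix and does not cover shared parameters or random transitions.
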